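# Decomposing Rank Assortativity in Sparse Latent-Variable Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjacent nodes can have similar degrees because their expected degrees are similar, or because they have neighbors in common. Papamichalis and Ruane (2025) separated these two channels for Pearson's coefficient, estimated them in a three-parameter spatial model, and left the rank-based problem open. We solve it for networks with i.i.d. latent types and conditionally independent edges. The latent space, the type distribution and the link function are all unknown.

First, Spearman's and Kendall's coefficients each split exactly into an intensity channel and a nonnegative overlap channel. Second, both channels are Lipschitz functions of the Poissonized law of three neighbor counts at an edge, with a universal constant. Third, suppose that the mean degree is bounded below and the expected degrees have a bounded moment of order $\alpha>1$. The minimax rate for estimating the decomposition from one graph on $n$ nodes is then $n^{-\beta(\alpha)}$ up to logarithmic factors, where

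$$
\beta(\alpha)=\min\Big\{\frac12,\ \frac{\alpha-1}{\alpha},\ \frac{(\alpha-1)(4\alpha-3)}{2\alpha^2}\Big\}.
$$

This is also the rate for the undivided coefficients, and for $\alpha>3$ it is exactly $n^{-1/2}$. In contrast, for $\alpha>3$ the joint distribution function of the degrees with the overlap removed has minimax rate $n^{-1/4}$, up to logarithmic factors.

## 1 Introduction

The degrees of adjacent nodes are often correlated (Newman, 2002), and the correlation is usually read as a statement about who links to whom. Part of it can have another origin. A neighbor common to both ends of an edge is counted in both degrees, so the degrees fluctuate together even if all nodes have the same expected degree. In a homogeneous random geometric graph this is the only source of assortativity (Antonioni and Tomassini, 2012). Kaufmann et al. (2025) study the effect in scale-free geometric models.

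Papamichalis and Ruane (2025) turned this observation into an estimation problem. For finite-range spatial networks they wrote Pearson's coefficient as an intensity channel plus a shared-neighbor channel, and they estimated both by inverting a three-parameter model. Two obstacles remained. The model is rejected in every real network they analyze. The decomposition is also confined to Pearson's coefficient, which disagrees in sign with Spearman's in several of their cities and is unreliable when degrees lack a third moment (Litvak and van der Hofstad, 2013). They pose the rank-based analogue as an open problem.

We address both obstacles by working with arbitrary i.i.d. latent types and conditionally independent edges. Let $Q$ be the joint law of the excess degrees at the ends of an edge. Let $Q^\circ$ be the law obtained by keeping all expected degrees and the mixing of types, while removing common neighbors. For Spearman's coefficient $\rho$ the decomposition is

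$$
\rho(Q)=\underbrace{\rho(Q^\circ)}_{\rho_{\rm int}}+\underbrace{\rho(Q)-\rho(Q^\circ)}_{\rho_{\rm overlap}}. \tag{1}
$$

For Pearson's coefficient the same rule gives the channels of Papamichalis and Ruane.

The difficulty is that $Q^\circ$ is never observed. A draw from it needs two independent samples of the common neighborhood, and the graph supplies one. For a covariance the necessary correction is a triangle count. For a nonlinear statistic it is a deconvolution.

The paper has four results.

1. The overlap channels of Spearman's and Kendall's coefficients have exact formulas. They are positive precisely when triangles can occur (Theorem 1).
2. The deconvolution is well posed for these two coefficients (Theorem 2). The reason is that half of a node's neighbors suffice for a bounded unbiased estimate of how its degree compares with a Poisson reference. The two endpoints can therefore use disjoint halves.
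3. Under a degree moment of order $\alpha>1$ and a lower bound on the mean degree, the minimax exponent of the decomposition is $\beta(\alpha)$ (Theorem 3). Splitting a rank coefficient costs at most logarithmic factors more than measuring it.
4. For $\alpha>3$, the distribution function of $Q^\circ$ has minimax exponent $1/4$ (Theorem 4). So the third result cannot be obtained from a uniformly accurate estimate of that function.

Consistency of the undivided rank coefficients is known under local convergence (van der Hofstad and Litvak, 2014; Patularu and van der Hoorn, 2026). We know of no minimax rates for them in this generality.

Several tools are borrowed. Splitting a Poisson count into independent parts is standard (see Neufeld et al., 2024). Extrapolation from a sample to one twice as large goes back to Good and Toulmin (1956), and our taper follows the random truncation of Orlitsky, Suresh and Wu (2016). The three-lines argument and the oscillating priors behind Theorem 4 are modeled on Polyanskiy, Suresh and Wu (2017) and Polyanskiy and Wu (2019). In the species problem treated in the last paper, doubling is likewise the limit of root-$n$ extrapolation.

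Throughout, $\mathbb N=\{0,1,\dots\}$, $\Delta$ is the forward difference, and $\mathrm{TV}$ is total variation distance. Variables written $\mathrm{Poi}(\lambda)$ in one expression are independent. Sections 2–5 state the results, and Section 6 discusses their limits. The Supplement contains all proofs.

## 2 Model and estimands

A model on $n$ nodes consists of a probability measure $\mu$ on an arbitrary space and a symmetric measurable function $p$ with values in $[0,1]$. Both may depend on $n$. The types $Z_i$ are i.i.d. with law $\mu$, and

$$
A_{ij}=\mathbf 1\{U_{ij}\le p(Z_i,Z_j)\},
$$

with independent uniforms $U_{ij}=U_{ji}$ and $A_{ii}=0$. Only the graph is observed. Its degrees are $D_i$.

Taking $Z$ to be a position together with a popularity gives the random-design model of Papamichalis and Ruane. Block models, hyperbolic graphs and geometric inhomogeneous random graphs are also included.

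Define

$$
\Lambda(z)=n\!\int p(z,y)\,\mu(dy),\qquad
\Gamma(z,z')=n\!\int p(z,y)p(z',y)\,\mu(dy),\qquad
\ell=\mathbb E\Lambda(Z),
$$

and assume $\ell>0$. The types at the ends of an edge have law $(n/\ell)\,p\;\mu\otimes\mu$. Write $\Lambda_1,\Lambda_2,\Gamma$ for the three intensities under this law, and $\Pi$ for their joint distribution. For $\alpha>1$, the class studied is

$$
\mathcal P_n(\alpha,M)=\{(\mu,p):\ \ell\ge 1/M,\ \ \mathbb E\Lambda(Z)^\alpha\le M\}.
$$

Given the intensities, let $N_{10},N_{01},N_{11}$ be independent Poisson variables with means $\Lambda_1-\Gamma$, $\Lambda_2-\Gamma$ and $\Gamma$. Call their unconditional law $\mathsf O$. They represent the neighbors of the first endpoint only, of the second only, and of both. In $\mathcal P_n(\alpha,M)$, the actual law of these counts at an edge is within $O(n^{-\min(1,\alpha-1)})$ of $\mathsf O$ in total variation (Section S1).

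Let $Q$ be the law of $(X_1,X_2)=(N_{10}+N_{11},\,N_{01}+N_{11})$. Let $Q^\circ$ be the law of $(\mathrm{Poi}(\Lambda_1),\mathrm{Poi}(\Lambda_2))$. Both are symmetric and have the same marginal mass function $\pi$.

The law $Q^\circ$ has a direct meaning. Multiplying $n$ by $K$ and dividing $p$ by $K$ preserves every expected degree and the law of the types along an edge, but divides $\Gamma$ by $K$. As $K\to\infty$, $Q$ tends to $Q^\circ$.

For a symmetric law $P$ on $\mathbb N^2$ with marginal $\pi$, put $s(k)=\sum_a\pi(a)\operatorname{sgn}(k-a)$. Spearman's and Kendall's coefficients are

$$
\rho(P)=3\,\mathbb E_P\,s(X_1)s(X_2),\qquad
\tau(P)=\mathbb E_{P\otimes P}\operatorname{sgn}(X_1-X_1')\operatorname{sgn}(X_2-X_2').
$$

These versions correspond to breaking ties at random. The estimands are $\rho=\rho(Q)$ and $\tau=\tau(Q)$, together with their channels defined as in (1).

## 3 The two channels of rank assortativity

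Let $X^t$ be the pair $(X_1,X_2)$ constructed with $t\Gamma$ in place of $\Gamma$. Define

$$
W(a,b)=\mathbb E_\Pi\Big[\Gamma\int_0^1\mathbb P\{X^t=(a,b)\mid\Lambda_1,\Lambda_2,\Gamma\}\,dt\Big].
$$

Its total mass is $\mathbb E_\Pi\Gamma=\mathbb EN_{11}$.

**Theorem 1 (Exact decomposition).** *In every model of Section 2,*

$$
\rho_{\rm overlap}=3\sum_{a,b}W(a,b)\,\{\pi(a)+\pi(a+1)\}\{\pi(b)+\pi(b+1)\},
$$

$$
\tau_{\rm overlap}=\sum_{a,b}W(a,b)\,(Q+Q^\circ)\big(\{a,a+1\}\times\{b,b+1\}\big).
$$

*Both lie in $[0,3\mathbb E_\Pi\Gamma]$. Each vanishes if and only if the graph is almost surely triangle-free.*

For Pearson's coefficient the weight on $W$ is constant, and the overlap channel is $\mathbb EN_{11}/\operatorname{Var}X_1$. This is an observable ratio, as is implicit in the identities of Papamichalis and Ruane. The rank weights vary with the degrees, so the rank channels involve the unobserved laws of $X^t$ for $t<1$.

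## 4 Stable identification

For $\lambda,x\ge0$ let

$$
s_x(k)=\mathbb E\operatorname{sgn}\{k-\mathrm{Poi}(x)\},\qquad
\sigma(\lambda,x)=\mathbb E\,s_x\{\mathrm{Poi}(\lambda)\}.
$$

Define the *half-sample score*

$$
g_x(k)=\sum_{j=0}^k\binom kj2^j(-1)^{k-j}s_x(j). \tag{2}
$$

Set $g_\infty=\sigma(\cdot,\infty)=-1$. The coefficients in (2) have absolute sum $3^k$, yet the score is bounded.

**Lemma 1 (Half of the neighbors suffice).** *There is an absolute constant $C_0$ such that, for all $x,\lambda\ge0$ and $k\in\mathbb N$,*

$$
\mathbb E\,g_x\{\mathrm{Poi}(\lambda/2)\}=\sigma(\lambda,x),\qquad |g_x(k)|\le C_0 .
$$

No smaller fraction works. The only unbiased estimator of $\sigma(\lambda,0)=1-e^{-\lambda}$ from $\mathrm{Poi}(\vartheta\lambda)$ is $1-(1-1/\vartheta)^k$, which is unbounded for $\vartheta<1/2$.

**Theorem 2 (Lipschitz identification).** *There is an absolute constant $C$ such that any two models of Section 2 satisfy*

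$$
|\theta-\theta'|\le C\,\mathrm{TV}(\mathsf O,\mathsf O')
$$

*for each $\theta\in\{\rho_{\rm int},\rho_{\rm overlap},\tau_{\rm int},\tau_{\rm overlap}\}$. The constant does not depend on $n$ or on any moment bound.*

The proof shows that the intensity channels are Lipschitz functionals of

$$
\Psi_\Pi(x,y)=\mathbb E_\Pi\,\sigma(\Lambda_1,x)\sigma(\Lambda_2,y).
$$

By Lemma 1, each value of $\Psi_\Pi$ is the mean of a bounded function of the neighbor counts.

## 5 Estimation and minimax rates

The estimator has three steps.

1. Color odd nodes red and even nodes blue. For an ordered edge $(i,j)$, let $R_{ij}$ count the red neighbors of $i$ other than $j$. Let $B_{ij}$ count the blue neighbors of $j$ other than $i$.
2. Let $\Psi_n(x,y)$ be the average of $f_x(R_{ij})f_y(B_{ij})$ over ordered edges. Here $x,y\in G_n\cup\{\infty\}$, where $G_n=\{0,1/n,2/n,\dots,n\}$.
3. Among symmetric laws of $(\Lambda_1,\Lambda_2)$ on $G_n^2$ with $\mathbb E\omega(\Lambda_1)\le\log n$, choose $\widehat\Pi$ to minimize $\|\Psi_{\widehat\Pi}-\Psi_n\|_\omega$, where

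$$
\|\Psi\|_\omega=\sup_{x,y}\frac{|\Psi(x,y)|}{\omega(x)+\omega(y)},\qquad \omega(\infty)=1.
$$

For $\alpha>3$, take $f_x=g_x$ and $\omega\equiv1$. For $1<\alpha\le3$, take the tapered score $f_x=\tilde g_x$ of Lemma S1 and $\omega(x)=(1+x)^\kappa$, with $\kappa=\min(\alpha-1,1/2)$. Step 3 is a linear program of polynomial size.

The estimates $\widehat\rho_{\rm int}$ and $\widehat\tau_{\rm int}$ are the intensity channels of $\widehat\Pi$. The totals $\widehat\rho$ and $\widehat\tau$ are computed from the empirical law $Q_n$ of $(D_i-1,D_j-1)$ over ordered edges. The overlap estimates are the differences. Averages over an empty edge set are zero.

**Theorem 3 (Minimax rate of the decomposition).** *Fix $\alpha>1$ and $M\ge4$.*

*(i) Let $\theta$ be $\rho$, $\tau$ or any of their four channels. For some constant $C$,*

$$
\sup_{\mathcal P_n(\alpha,M)}\mathbb P\big\{|\widehat\theta-\theta|>n^{-\beta(\alpha)}(\log n)^C\big\}\to0 .
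$$

*If $\alpha>3$, then $\widehat\theta-\theta=O_P(n^{-1/2})$ uniformly over the class.*

*(ii) Let $\theta\in\{\rho,\rho_{\rm int},\tau,\tau_{\rm int}\}$. There is $c>0$ such that, for all large $n$, every estimator $\tilde\theta$ satisfies*

$$
\sup_{\mathcal P_n(\alpha,M)}\mathbb P\big\{|\tilde\theta-\theta|\ge c\,n^{-\beta(\alpha)}\big\}\ge\tfrac14 .
$$

The lower bounds in the three regimes come from different mechanisms.

| Moment order | $\beta(\alpha)$ | Limiting source of error |
|---|---|---|
| $\alpha\ge2$ | $1/2$ | ordinary sampling noise |
| $3/2\le\alpha<2$ | $(\alpha-1)/\alpha$ | the edges of one hub |
| $1<\alpha<3/2$ | $(\alpha-1)(4\alpha-3)/(2\alpha^2)$ | one hub reordering the ranks of its neighbors |

**Theorem 4 (The full overlap-free law).** *Fix $\alpha>3$ and $M\ge4$. Let $F^\circ$ be the joint distribution function of $Q^\circ$.*

*(i) Some estimator satisfies $\|\widehat F-F^\circ\|_\infty=O_P(n^{-1/4}\log^2n)$ uniformly over $\mathcal P_n(\alpha,M)$.*

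*(ii) For some $C$ and all large $n$, every estimator $\tilde F$ satisfies*

$$
\sup_{\mathcal P_n(\alpha,M)}\mathbb P\big\{\|\tilde F-F^\circ\|_\infty\ge n^{-1/4}(\log n)^{-C}\big\}\ge\tfrac14 .
$$

## 6 Discussion

Within latent-variable networks, the part of rank assortativity due to common neighbors can be estimated without specifying a geometry. This remains true when degrees have infinite variance. Theorem 4 shows that the conclusion depends on the statistic: removing the overlap from the whole joint law has exponent $1/4$, however large $\alpha$ is.

The results have several limits. Types must be i.i.d. and edges conditionally independent, so explicit triadic closure and general team formation are not covered. The intensity channel includes density effects as well as sorting, and we do not separate those. The lower bound applies to the pair of channels through the intensity channel; we do not claim that the rate is optimal for the overlap channel alone. The logarithmic factors for $\alpha\le3$ and in Theorem 4 are not determined. We prove no limit distribution, and the estimator has not been tuned or applied to data.

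---

# Supplementary Material

We write $a\lesssim b$ if $a\le Cb$ for large $n$, with $C$ depending at most on $\alpha$ and $M$. Put $T=\log n$. In sums over nodes, $\Lambda_i$ means $\Lambda(Z_i)$. We use the bound of Barbour and Hall (1984),

$$
\mathrm{TV}\{\mathrm{Bin}(N,\vartheta),\mathrm{Poi}(N\vartheta)\}\le\vartheta. \tag{S1}
$$

## S1 The decomposition

**Poisson approximation.** Given the endpoint types, the number of other nodes adjacent to at least one endpoint is $\mathrm{Bin}(n-2,\vartheta)$, with $n\vartheta=\Lambda_1+\Lambda_2-\Gamma$. By (S1), this law is within $3\vartheta$ of $\mathrm{Poi}(n\vartheta)$. Given the total, the division into three categories has the same multinomial law in both cases. The distance to $\mathsf O$ is therefore at most $6\mathbb E_\Pi\Lambda_1/n$. Since $\Lambda\le n$,

$$
\mathbb E_\Pi\Lambda_1/n=\mathbb E\Lambda(Z)^2/(n\ell)\lesssim n^{-\min(1,\alpha-1)} . \tag{S2}
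$$

**Proof of Theorem 1.** For bounded $h$ we have $\partial_\lambda\mathbb Eh\{\mathrm{Poi}(\lambda)\}=\mathbb E\Delta h\{\mathrm{Poi}(\lambda)\}$. Apply this to the three Poisson variables defining $X^t$. Given the intensities, every bounded $F$ satisfies

$$
\partial_t\mathbb EF(X^t)=\Gamma\,\mathbb E\Delta_1\Delta_2F(X^t).
$$

Integrating gives

$$
\int F\,d(Q-Q^\circ)=\sum_{a,b}W(a,b)\,\Delta_1\Delta_2F(a,b).
$$

For $\rho$, take $F(a,b)=3s(a)s(b)$ and use $\Delta s(a)=\pi(a)+\pi(a+1)$. For $\tau$, take

$$
F(a,b)=\int\operatorname{sgn}(a-u)\operatorname{sgn}(b-v)\,(Q+Q^\circ)(du,dv).
$$

By symmetry of the kernel, $\int F\,d(Q-Q^\circ)=\tau(Q)-\tau(Q^\circ)$. The mixed difference of $F$ is the stated weight.

Both weights are at most $3$. They are positive because $\Lambda_1,\Lambda_2>0$ almost surely, so $Q^\circ$ has full support. Finally, $\mathbb E_\Pi\Gamma=(n^2/\ell)\,\mathbb P(A_{12}A_{13}A_{23}=1)$. ∎

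## S2 Half-sample scores and stability

**Proof of Lemma 1.** Interchanging absolutely convergent sums gives

$$
e^{-\lambda/2}\sum_k\frac{(\lambda/2)^k}{k!}g_x(k)=e^{-\lambda}\sum_j\frac{\lambda^j}{j!}s_x(j),
$$

which is unbiasedness.

For the bound, write

$$
s_x(j)=2\mathbb P\{\mathrm{Poi}(x)\le j\}-\mathbb P\{\mathrm{Poi}(x)=j\}-1.
$$

Applying the transform (2) to each term gives

$$
g_x(k)=2I_k(x)-l_k(x)-1,\qquad l_k(x)=(-1)^ke^{-x}L_k(2x),\qquad I_k(x)=\int_x^\infty l_k . \tag{S3}
$$

Here $L_k$ is the Laguerre polynomial. For $x\ge0$ we have $|l_k(x)|\le1$ (Szegő, 1975, (7.21.3)).

It remains to bound $I_k$. The transform (2) sends a generating function $H(z)$ to $(1+z)^{-1}H\{2z/(1+z)\}$. Hence

$$
\sum_kI_k(x)z^k=\frac1{1-z}\exp\Big\{-x\,\frac{1-z}{1+z}\Big\}.
$$

The exponential factor is bounded and analytic in the unit disc. Its boundary value at $z=e^{2iu}$ is $e^{ix\tan u}$. Thus $I_k(x)$ is a partial sum of its Fourier series at $u=0$, and Dirichlet's formula gives

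$$
I_k(x)=\frac1\pi\sum_{\pm}\int_0^{\pi/2}\frac{\sin\{(2k+1)u\pm x\tan u\}}{\sin u}\,du .
$$

With bounded error, replace $\sin u$ by $u$ and restrict the integral to $[0,1]$. Put $u_0=\min(1,x^{-1/3})$.

On $[0,u_0]$, replacing $\tan u$ by $u$ costs at most $\int_0^{u_0}xu^2\,du\le1$. What remains is a sine integral, which is uniformly bounded.

On $[u_0,1]$, which matters only if $x>1$, the third derivative of the phase has modulus at least $2x$. Van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2) bounds the integral of $e^{i\cdot\text{phase}}$ over every subinterval by $Cx^{-1/3}$. Integration by parts against $1/u$ gives the bound $Cx^{-1/3}/u_0=C$. ∎

The score $g_x(k)$ keeps oscillating for $k$ far above $x$. With heavy tails we need to remove this oscillation.

**Lemma S1 (Taper).** *For $x<\infty$ put $y=x+T$ and $\vartheta=T/(40y)$. Let $\chi(k)=\mathbb P\{\mathrm{Bin}(k,\vartheta)\le6T\}$, and define*

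$$
\tilde g_x(k)=1+\mathbf 1\{k<1600y\}\,\chi(k)\{g_x(k)-1\},\qquad \tilde g_\infty=-1 .
$$

*These scores are uniformly bounded, and $|\mathbb E\tilde g_x\{\mathrm{Poi}(\lambda/2)\}-\sigma(\lambda,x)|\lesssim1/n$ uniformly in $x$ and $\lambda$.*

*Proof.* Boundedness follows from Lemma 1. Let $K\sim\mathrm{Poi}(\lambda/2)$ and $d=g_x-1$. For $k\ge1600y$, Chernoff's bound gives $\chi(k)\le n^{-5}$. So it suffices to bound $\mathbb E\{1-\chi(K)\}d(K)$.

If $\lambda\le80y$, then $\mathbb E\{1-\chi(K)\}\le\mathbb P\{\mathrm{Poi}(T)>6T\}\le n^{-4}$.

If $\lambda>80y$, put $\lambda'=(1-\vartheta)\lambda\ge78y$. Poisson thinning gives

$$
\mathbb E\chi(K)d(K)=\sum_{j\le6T}\mathbb P\{\mathrm{Poi}(\vartheta\lambda/2)=j\}\;\mathbb E\,d\{j+\mathrm{Poi}(\lambda'/2)\}.
$$

Apply $(1+2\partial_{\lambda'})^j$ to the identity in Lemma 1. It shows that the last expectation equals $\mathbb E[(1+2\Delta)^j(s_x-1)]\{\mathrm{Poi}(\lambda')\}$. Since $|s_x(k)-1|\le2\mathbb P\{\mathrm{Poi}(x)\ge k\}$, its modulus is at most

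$$
2\cdot3^j\,\mathbb P\{\mathrm{Poi}(x)\ge\mathrm{Poi}(\lambda')\}\le2\cdot3^{6T}e^{x-\lambda'/2}\le2n^{-30}.
$$

The same estimate, with $j=0$ and $\lambda$ in place of $\lambda'$, bounds $\mathbb Ed(K)$. ∎

The next lemma treats the totals and the intensity channels together. Let $c$ be an antisymmetric kernel with $|c|\le1$, and set $c(\cdot,\infty)=-1$. For a symmetric law $P$ on pairs, with marginal $H$, put

$$
\Psi_P(x,y)=\int c(u,x)c(v,y)\,dP,\qquad
\rho_c(P)=3\iint\Psi_P\,dH\,dH,\qquad
\tau_c(P)=\int\Psi_P\,dP .
$$

With $c(u,x)=\operatorname{sgn}(u-x)$ these are $\rho(P)$ and $\tau(P)$. With $c=\sigma$ and $P$ the law of $(\Lambda_1,\Lambda_2)$, they are $\rho_{\rm int}$ and $\tau_{\rm int}$, by conditional independence under $Q^\circ$.

**Lemma S2 (Stability).** *Let $\omega\ge1$. Let the supremum in $\|\cdot\|_\omega$ cover $\infty$ and the supports of $H$ and $H'$. Then*

$$
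|\rho_c(P)-\rho_c(P')|+|\tau_c(P)-\tau_c(P')|\le14\,\|\Psi_P-\Psi_{P'}\|_\omega\int\omega\,d(H+H').
$$

*Proof.* Antisymmetry gives $\int\Psi_P\,dP'=\int\Psi_{P'}\,dP$. Therefore

$$
\tau_c(P)-\tau_c(P')=\int(\Psi_P-\Psi_{P'})\,d(P+P').
$$

Put $\phi_P(x)=\int c(x,u)H(du)=\Psi_P(x,\infty)$. Then

$$
\tfrac13\{\rho_c(P)-\rho_c(P')\}=\iint(\Psi_P-\Psi_{P'})\,dH\,dH+\int(\phi_P\otimes\phi_P-\phi_{P'}\otimes\phi_{P'})\,dP'.
$$

Now use $|\phi_P|\le1$ and $|\phi_P-\phi_{P'}|\le2\omega\|\Psi_P-\Psi_{P'}\|_\omega$. ∎

**Proof of Theorem 2.** Color each neighbor counted by $(N_{10},N_{01},N_{11})$ with a fair coin. Let $R$ count the red neighbors of the first endpoint, and $B$ the blue neighbors of the second. Given the intensities, these are independent Poisson variables with means $\Lambda_1/2$ and $\Lambda_2/2$.

By Lemma 1, $\Psi_\Pi(x,y)=\mathbb Eg_x(R)g_y(B)$. This is the $\mathsf O$-mean of a fixed function bounded by $C_0^2$. Lemma S2 with $\omega\equiv1$ proves the claim for the intensity channels.

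The totals are means of bounded functions of at most three independent draws from $\mathsf O$. Subtraction gives the claim for the overlap channels. ∎

## S3 Concentration of edge averages

**A reduction.** For the upper bounds we may assume $\Lambda\le n/2$. To see this, set $p$ to zero whenever either type has $\Lambda>n/2$. These types have mass $O(n^{-\alpha})$, so the graph changes with probability $O(n^{1-\alpha})$. The law of the endpoint types changes by the same order in total variation, and so do the intensities of the remaining types. Hence $Q$ and $Q^\circ$ move by $O(n^{1-\alpha})$, which is below every claimed rate. The mean degree remains at least $1/(2M)$.

**Two designs.** In the *split* design, $(Y_{ij},Y'_{ij})=(R_{ij},B_{ij})$. In the *full* design, $(Y_{ij},Y'_{ij})=(D_i-1,D_j-1)$. For a score $F$ on $\mathbb N^2$, let

$$
S(F)=\sum_{i\ne j}A_{ij}F(Y_{ij},Y'_{ij}).
$$

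In the split design, every bounded score is called *admissible*. In the full design, we also require a set of at most six integers such that $\Delta_1F(k,k')=0$ for $k$ outside the set, and $\Delta_2F(k,k')=0$ for $k'$ outside it.

**Lemma S3 (Martingale bound).** *Let $\xi_1,\dots,\xi_n\in\mathbb R^d$, $d\ge2$, be adapted to a filtration with conditional expectations $\mathbb E_m$. Suppose $\|\xi_m\|_\infty\le\sum_bV_{m,b}$, a finite sum of nonnegative adapted variables. For any $q_b\in[1,2]$,*

$$
\mathbb E\Big\|\sum_m(\xi_m-\mathbb E_{m-1}\xi_m)\Big\|_\infty\lesssim\sqrt{\log d}\;\sum_b\Big(\sum_m\mathbb EV_{m,b}^{q_b}\Big)^{1/q_b}.
$$

*Proof.* Divide $\xi_m$ into parts proportional to the $V_{m,b}$. This reduces the claim to a single $b$. Put $v=(\sum_m\mathbb EV_m^q)^{1/q}$.

The parts with $V_m>v$ contribute at most $2\sum_m\mathbb EV_m\mathbf 1\{V_m>v\}\le2v$.

For the rest, martingale differences $e_m$ satisfy $\mathbb E\|\sum e_m\|_r^2\le(r-1)\sum\mathbb E\|e_m\|_r^2$ for $r\ge2$ (Pinelis, 1994). Take $r=\max(2,\log d)$, so that $\|\cdot\|_\infty\le\|\cdot\|_r\le e\|\cdot\|_\infty$. Then use $\sum_m\mathbb EV_m^2\mathbf 1\{V_m\le v\}\le v^2$. ∎

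**Exposing one node at a time.** Let $\mathbb E_m$ condition on the types and uniforms within $\{1,\dots,m\}$. Let $S^{(m)}$ be the statistic with node $m$ deleted. Since $\mathbb E_mS^{(m)}=\mathbb E_{m-1}S^{(m)}$,

$$
S-\mathbb ES=\sum_m(\xi_m-\mathbb E_{m-1}\xi_m),\qquad \xi_m=\mathbb E_m(S-S^{(m)}).
$$

Restoring node $m$ adds the terms of its own edges. Let $O_m$ be their absolute sum. It also changes each other term in at most two steps, by raising the first count and then the second.

For distinct $i,j,m$, let $\mathcal G=\mathcal G_{ijm}$ be generated by the types and uniforms within $\{1,\dots,m\}\cup\{i,j\}$. Whether a step occurs is $\mathcal G$-measurable. Let $\nabla$ and $\nabla'$ be the increments of the terms $(i,j)$ and $(j,i)$ caused by raising the count at $i$. Put

$$
\delta_{ijm}=|\mathbb E(\nabla\mid\mathcal G)|+|\mathbb E(\nabla'\mid\mathcal G)|.
$$

Then

$$
|\xi_m|\le\mathbb E_m\Big[O_m+\sum_{i,j\ne m}A_{im}A_{ij}\,\delta_{ijm}\Big]. \tag{S4}
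$$

**Lemma S4 (Smoothing by unexposed nodes).** *Let $t_m=(n-m+1)/n$. For admissible $F$,*

$$
\delta_{ijm}\lesssim\|F\|_\infty\{t_m(1+\Lambda_i)\}^{-1/2}.
$$

*Proof.* Given $\mathcal G$, the count at $i$ is a constant plus $\mathrm{Bin}(N,\Lambda_i/n)$, with $N\ge(n-m)/2-3$. Because $\Lambda_i/n\le1/2$, its largest atom is $O\{(1+t_m\Lambda_i)^{-1/2}\}$.

In the full design, the increment vanishes unless this count takes one of six values, which proves the bound.

In the split design, the two counts are independent given $\mathcal G$, because they use nodes of different colors. A binomial law is unimodal, so its $\ell^1$ distance from its unit shift is twice its largest atom. This proves the bound again. ∎

Call a uniformly bounded family of admissible scores *simple* if, for each $b\in\mathbb N$, some $2^{O(b+1)}$ of its members approximate all the others within $8^{-b}$ on $[0,2^b)^2$.

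**Proposition S5 (More than three moments).** *If $\alpha>3$ and $\mathcal F$ is a fixed simple family, then*

$$
\mathbb E\sup_{F\in\mathcal F}|S(F)-\mathbb ES(F)|=O(\sqrt n)
$$

*uniformly over the reduced class.*

*Proof.* Partition $\mathbb N^2$ into $\mathcal K_0=\{(0,0)\}$ and $\mathcal K_b=\{2^{b-1}\le\max(k,k')<2^b\}$, $b\ge1$. Let $\mathcal F_b$ consist of the approximating members multiplied by $\mathbf 1_{\mathcal K_b}$, together with the indicators of the points of $\mathcal K_b$. These scores are admissible, once "six" is replaced by "eight", which affects only the constant in Lemma S4.

There are at most $4^b$ points in $\mathcal K_b$. So the supremum is at most $2\sum_b\max_{\mathcal F_b}|S-\mathbb ES|$.

Fix $b$. The term of an edge $(i,j)$ and its increments vanish unless $D_i+D_j\ge2^{b-1}$. Let $P_{ijm}$ be the probability of this event given $\mathcal G$. By exchangeability and the inequality $\sum A_{ij}D_iD_j\le\sum D_i^3$,

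$$
\mathbb E\max_{\mathcal F_b}O_m^2+\mathbb E\sum_{i,j\ne m}A_{im}A_{ij}P_{ijm}\lesssim2^{-b}\,\mathbb ED_1^3 . \tag{S5}
$$

We have both $\delta_{ijm}\lesssim P_{ijm}$ and the bound of Lemma S4. For small $\epsilon>0$, the sum in (S4) is therefore at most a constant times

$$
V_m=\sum_{i,j\ne m}A_{im}A_{ij}\{t_m(1+\Lambda_i)\}^{-(1-\epsilon)/2}P_{ijm}^\epsilon .
$$

Put $\zeta_i=D_i(1+\Lambda_i)^{\epsilon-1}$. Cauchy–Schwarz in $i$ and then in $j$ gives

$$
V_m^2\le t_m^{\epsilon-1}\sum_{i,j\ne m}A_{im}A_{ij}\,D_m\zeta_i\,P_{ijm}^{2\epsilon}.
$$

Let $r=1/(1-2\epsilon)$. Summing over $j$ and using $uv\le u^2+v^2$,

$$
\mathbb E\sum_{i,j\ne m}A_{im}A_{ij}(D_m\zeta_i)^r\le\mathbb E\big[D_1^{1+2r}+D_1^3\zeta_1^{2r}\big].
$$

Since $\mathbb E(D_1^u\mid Z_1)\lesssim\{1+\Lambda(Z_1)\}^u$ for fixed $u$, this is bounded once $\max(1+2r,\,3+2r\epsilon)\le\alpha$. That holds for small $\epsilon$.

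Hölder's inequality and (S5) now give $\mathbb EV_m^2\lesssim t_m^{\epsilon-1}2^{-2\epsilon b}$. Also $\sum_mt_m^{\epsilon-1}\lesssim n$. By Jensen's inequality and Lemma S3 with $q=2$, block $b$ contributes $O\{\sqrt{(b+1)n}\,2^{-\epsilon b}\}$. This is summable in $b$. ∎

**Proposition S6 (Heavy tails).** *Let $\alpha>1$, $\kappa=\min(\alpha-1,1/2)$ and $\omega(x)=(1+x)^\kappa$. Take either $f_x=\tilde g_x$ with $x\in G_n\cup\{\infty\}$ in the split design, or $f_x=\operatorname{sgn}(\cdot-x)$ with $x\in\mathbb N\cup\{\infty\}$ in the full design. Then*

$$
\mathbb E\big\|(S-\mathbb ES)(f_x\otimes f_y)\big\|_\omega\lesssim n^{1-\beta(\alpha)}T^C .
$$

*Proof.* In the full design every $x>n$ gives the same statistic as $x=\infty$. So in both designs the norm is a maximum over $n^{O(1)}$ scores. Each $f_x$ is constant on $[K_x,\infty)$, where $K_x=1600(x+T)$, and $f_\infty$ is constant everywhere.

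Let $\mathcal E$ be the event that:

- every node has $D_i\le C(\Lambda_i+T)$; and
- every node with $\Lambda_i\ge12800\,T$ has at least $\Lambda_i/8+2$ neighbors of each color.

For a large constant $C$, Chernoff's bound gives $\mathbb P(\mathcal E^c)\lesssim n^{-10}$.

Consider an increment of $f_x$ at node $i$, with $x$ finite. If $\Lambda_i\ge8K_x$, it vanishes on $\mathcal E$. Otherwise $1/\omega(x)\lesssim T^\kappa(1+\Lambda_i)^{-\kappa}$, and we apply Lemma S4. Put $\eta=1/2-\kappa$. Summing over $j$ in (S4) gives

$$
\|\xi_m\|_\omega\lesssim T^{3/2}t_m^{-1/2}\,\mathbb E_m\sum_iA_{im}(1+\Lambda_i)^\eta+n^2\,\mathbb E_m\mathbf 1_{\mathcal E^c}. \tag{S6}
$$

The last term is negligible in Lemma S3, with $q=1$. For $q\le2$ we have $\sum_mt_m^{-q/2}\lesssim nT$.

*The case $\alpha\ge3/2$.* Here $\eta=0$, and the sum in (S6) is $D_m$. Lemma S3 with $q=\min(\alpha,2)$ gives $n^{1/q}T^C$, as required.

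*The case $\alpha<3/2$.* Here $\eta=3/2-\alpha$. For dyadic $k\le n$, let $D_{m,k}$ count the neighbors $i$ of $m$ with $k\le1+\Lambda_i<2k$. The sum in (S6) is at most $2\sum_kk^\eta D_{m,k}$.

Given $Z_m$, the variable $D_{m,k}$ is binomial with mean at most $\min(\Lambda_m,Cnk^{-\alpha})$. Its unconditional mean is $O(k^{1-\alpha})$. Hence

$$
\mathbb ED_{m,k}^\alpha\lesssim1,\qquad
\mathbb ED_{m,k}^2\lesssim k^{1-\alpha}+(nk^{-\alpha})^{2-\alpha}\lesssim(nk^{-\alpha})^{2-\alpha}.
$$

The last step uses $k\le n$ and $1+\alpha-\alpha^2\le2-\alpha$.

Choose $q=\alpha$ or $q=2$ separately for each $k$ in Lemma S3. Up to powers of $T$, level $k$ contributes

$$
k^{3/2-\alpha}\min\big\{n^{1/\alpha},\ n^{1/2}(nk^{-\alpha})^{1-\alpha/2}\big\}.
$$

With the first entry of the minimum, this increases in $k$. With the second, the exponent of $k$ is $(\alpha-1)(\alpha-3)/2<0$. The entries agree at $k=n^{(\alpha-1)/\alpha^2}$, where the value is $n^{1-\beta(\alpha)}$. There are $O(T)$ levels. ∎

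## S4 Upper bounds

**From sums to averages.** Let $\bar S(F)=S(F)/S(1)$. We have $\mathbb ES(1)=(n-1)\ell$ and

$$
\Big|\bar S(F)-\frac{\mathbb ES(F)}{\mathbb ES(1)}\Big|\le\frac{|S(F)-\mathbb ES(F)|+\|F\|_\infty|S(1)-\mathbb ES(1)|}{\mathbb ES(1)}. \tag{S7}
$$

In the split design, the two counts are independent given the endpoint types. They are binomial with $n/2+O(1)$ trials and success probabilities $\Lambda_1/n$ and $\Lambda_2/n$. By (S1) and (S2), in either design $\mathbb ES(F)/\mathbb ES(1)$ is within $O(\|F\|_\infty n^{-\min(1,\alpha-1)})$ of its Poisson counterpart.

**Proof of Theorem 3(i).** The products of sign scores form a simple family, because they have only $O(4^b)$ restrictions to $[0,2^b)^2$.

The family $g_x\otimes g_y$ is also simple. Indeed, (S3) and $L_k'=-\sum_{j<k}L_j$ give $|\partial_xg_x(k)|\le2k+3$. From (2),

$$
|g_x(k)+1|\le2\cdot3^k\,\mathbb P\{\mathrm{Poi}(x)\le k\}\le2\cdot6^ke^{-x/2}.
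$$

So a grid of mesh $c\,16^{-b}$ on $[0,C2^b]$, together with $\infty$, suffices.

Put $\varepsilon_n=n^{-1/2}$ if $\alpha>3$, and $\varepsilon_n=n^{-\beta(\alpha)}T^C$ otherwise. Propositions S5 and S6, inequality (S7), and Lemmas 1 and S1 give, uniformly,

$$
\|\Psi_n-\Psi_\Pi\|_\omega=O_P(\varepsilon_n),\qquad\|\Psi_{Q_n}-\Psi_Q\|_\omega=O_P(\varepsilon_n).
$$

The second statement uses the sign kernel.

Let $\tilde\Pi$ be the law of $(\Lambda_1,\Lambda_2)$ rounded down to $G_n^2$. Rounding changes $\Psi_\Pi$ and the intensity channels by $O(1/n)$. Since $\kappa\le\alpha-1$, we have $\mathbb E_\Pi\omega(\Lambda_1)\lesssim1$, so $\tilde\Pi$ is feasible in step 3. Therefore

$$
\|\Psi_{\widehat\Pi}-\Psi_{\tilde\Pi}\|_\omega\le2\|\Psi_n-\Psi_{\tilde\Pi}\|_\omega=O_P(\varepsilon_n).
$$

Lemma S2 proves the claim for the intensity channels. It loses at most a factor $T$, and nothing when $\omega\equiv1$.

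For the totals, the mean of $\omega(X_1)$ is bounded under $Q$. Under $Q_n$ it is at most $\sum_iD_i^{1+\kappa}/S(1)=O_P(1)$. Lemma S2 applies again. The overlap channels follow by subtraction. ∎

**Proof of Theorem 4(i).** The real and imaginary parts of $w_1^kw_2^{k'}$, for $|w_1|,|w_2|\le1$, form a simple family in the split design. Choose $\widehat\Pi$ on $G_n^2$ to minimize the uniform distance between their edge averages and

$$
\mathbb E_{\widehat\Pi}\exp\{-\Lambda_1(1-w_1)/2-\Lambda_2(1-w_2)/2\}.
$$

Let $\widehat F$ be the distribution function of the corresponding $\widehat Q^\circ$. Put

$$
\mathcal L(u,v)=(\mathbb E_{\widehat\Pi}-\mathbb E_\Pi)\,e^{-u\Lambda_1-v\Lambda_2}.
$$

By Proposition S5 and rounding, $|\mathcal L|\le\delta=O_P(n^{-1/2})$ whenever $\operatorname{Re}(1/u)\ge1$ and $\operatorname{Re}(1/v)\ge1$.

Take $w_1,w_2\ne1$ on the unit circle. Then $a_j=1/(1-w_j)$ has real part $1/2$. The function

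$$
z\mapsto\mathcal L\{1/(a_1+z),\,1/(a_2+z)\}
$$

is analytic and bounded by $2$ on $\operatorname{Re}z>-1/2$. It is bounded by $\delta$ on $\operatorname{Re}z=1/2$. Hadamard's three-lines theorem bounds it by $\sqrt{2\delta}$ at $z=0$. Thus the characteristic functions of $\widehat Q^\circ$ and $Q^\circ$ differ by at most $\sqrt{2\delta}$.

For $a,b\le3n$, the Fourier transform of the indicator of $[0,a]\times[0,b]$ has $L^1$ norm $O(T^2)$. Both laws put exponentially small mass outside $[0,3n]^2$. Fourier inversion completes the proof. ∎

## S5 Lower bounds

**Proof of Theorem 3(ii).** It suffices to find two models whose graph laws are within $1/2$ in total variation and whose estimands differ by order $n^{-\beta(\alpha)}$. Any estimator then errs by half the gap, with probability at least $1/4$, in one of them.

In each construction $\mathbb E_\Pi\Gamma=o(n^{-\beta(\alpha)})$. By Theorem 1, a gap in the intensity channels is therefore also a gap in the totals.

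*The case $\alpha\ge2$.* Take two types of mass $1/2$. Let $p=2/n$ within the first, $p=2\lambda/n$ within the second, and $p=0$ between them. Then $\mathbb E_\Pi\Gamma=O(1/n)$ and

$$
\rho_{\rm int}=\tfrac32\tau_{\rm int}=\frac{3\lambda}{(1+\lambda)^2}\,\sigma(\lambda,1)^2 .
$$

This smooth function vanishes at $\lambda=1$ and is positive for $\lambda>1$. So its derivative is nonzero at some $\lambda\in(1,2^{1/\alpha})$. Changing that $\lambda$ by $cn^{-1/2}$ gives Kullback–Leibler divergence $O(c^2)$, even if the types are observed. Take $c$ small.

*A construction for $\alpha<2$.* Put $h=n^{1/\alpha}$. Take types $a$ and $b$ of mass $h/n$ each, a hub type $*$ of mass $1/(2n)$, and a type $o$ with the remaining mass $\mu_o$. For $k$ chosen below, put $k'=k\mu_o$ and

$$
p(o,o)=1/n,\qquad p(a,o)=k/n,\qquad p(b,b)=k'/h .
$$

Set $p(*,a)=0$ in the first model and $p(*,a)=1$ in the second. All other values are zero.

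The two graphs agree unless a hub is sampled, which has probability at most $1/2$. For both choices of $k$, we have $\ell\to1$ and $\limsup\mathbb E\Lambda^\alpha\le7/2$. Write $\phi(\lambda)=\mathbb E_\Pi\sigma(\lambda,\Lambda_1)$, so that $\rho_{\rm int}=3\mathbb E_\Pi\phi(\Lambda_1)\phi(\Lambda_2)$.

*The case $3/2\le\alpha<2$.* Take $k=0$, so that $\mathbb E_\Pi\Gamma=O(1/n)$. Both intensity channels vanish in the first model.

In the second, the ordered type pair $(*,a)$ has edge mass $m\sim h/(2n)$ and intensities $(h,1/2)$. Moreover $\phi(h)\to1$, $\phi(1/2)\to\sigma(1/2,1)<0$ and $\phi\{\Lambda(o)\}=O(m)$. Hence

$$
\rho_{\rm int}\sim6m\,\sigma(\tfrac12,1),\qquad\tau_{\rm int}\sim4m\,\sigma(\tfrac12,1).
$$

Both have order $n^{-(\alpha-1)/\alpha}$.

*The case $1<\alpha<3/2$.* Take $k=n^{(\alpha-1)/\alpha^2}$, so that $h/n=k^{-\alpha}$ and $k^3\le h$. The possible triangles have types $ooo$, $aoo$ and $bbb$. Thus

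$$
\mathbb E_\Pi\Gamma\lesssim1/n+hk^2/n^2+k^3/n\lesssim k^{-\alpha}.
$$

In the first model, the pairs $(a,o)$, $(o,a)$ and $(b,b)$ each have edge mass $m\sim k^{1-\alpha}$. Also $\Lambda(a)=\Lambda(b)=k'$ and $\Lambda(o)\to1$.

In the second model, the law of the endpoint types differs by $O(k^{-\alpha})$ in total variation. Among $a,b,o$, the only intensity that changes is $\Lambda(a)$, which becomes $k'+1/2$. By the Poisson local limit theorem,

$$
\delta:=\sigma(k'+\tfrac12,k')=\int_{k'}^{k'+1/2}\mathbb P\big\{\mathrm{Poi}(\lambda)-\mathrm{Poi}(k')\in\{-1,0\}\big\}\,d\lambda\asymp k^{-1/2}.
$$

Comparisons with type $o$ give $\sigma=\pm1+O(e^{-ck})$. Up to $O(k^{-\alpha})$, the values of $\phi$ at $(a,b,o)$ therefore change from

$$
(1-2m,\ 1-2m,\ -2m)\quad\text{to}\quad(1-2m+m\delta,\ 1-2m-m\delta,\ -2m).
$$

Substitution shows that $\rho_{\rm int}$ changes by $-6m^2\delta+3m^3\delta^2+O(k^{-\alpha})$.

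In $\tau_{\rm int}$, the terms that change compare a $(b,b)$ edge with an $(a,o)$ or $(o,a)$ edge. The change is $-4m^2\delta+O(k^{-\alpha})$.

Finally, $m^2\delta\asymp k^{3/2-2\alpha}=n^{-\beta(\alpha)}$. This dominates $k^{-\alpha}$ because $\alpha<3/2$. ∎

**Proof of Theorem 4(ii).** Put $\epsilon=1/T$ and $n_0=\lfloor nT^{-\alpha-2}\rfloor$. Let $J_0$ be the Bessel function, so $|J_0|\le1$. Termwise integration and analytic continuation give, for $\operatorname{Re}u>-\epsilon$,

$$
\Phi(u):=\int_0^\infty e^{-u\gamma}\,\epsilon e^{-\epsilon\gamma}J_0(2\sqrt{T\gamma})\,d\gamma=\frac{\epsilon}{u+\epsilon}\,e^{-T/(u+\epsilon)}.
$$

*Two priors.* Let $\nu_\pm$ have density proportional to $\epsilon e^{-\epsilon\gamma}\{1\pm J_0(2\sqrt{T\gamma})\}$. The normalizing constants are $1\pm e^{-T^2}$. Draw $\gamma_1,\dots,\gamma_{n_0}$ independently from $\nu_\pm$.

Give type $b$ mass $\gamma_b/n$ and set $p(b,b)=1$. Give the remaining mass $\mu_o$ to a type $o$ with $p(o,o)=1/n$. Distinct types are never linked.

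With probability tending to one, $\sum_b(\gamma_b+\gamma_b^{1+\alpha})=o(n)$ and $\max_b\gamma_b\le3T^2$. The model then belongs to $\mathcal P_n(\alpha,4)$. On the complementary event, use any fixed member of the class.

*The priors are indistinguishable.* Given the numbers of nodes of types $1,\dots,n_0$, the law of the graph does not involve the $\gamma_b$. These types have total mass $o(1)$. By (S1), their counts can be replaced by independent $\mathrm{Poi}(\gamma_b)$ variables at a cost $o(1)$ in total variation.

After averaging over the prior, the counts are i.i.d. with mass function $(\pi_0\pm d)/(1\pm e^{-T^2})$, where

$$
\pi_0(k)=\epsilon(1+\epsilon)^{-k-1},\qquad\sum_kd(k)z^k=\Phi(1-z).
$$

On $|z|=\sqrt{1+\epsilon}$, the point $v=1-z+\epsilon$ lies in the disc with diameter $[\epsilon/2,\,2+3\epsilon/2]$. Therefore $|v|\ge\epsilon/2$ and $\operatorname{Re}(1/v)\ge1/2-3\epsilon/8$. It follows that $|\Phi(1-z)|\le3n^{-1/2}$. Parseval's identity gives

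$$
\sum_k\frac{d(k)^2}{\pi_0(k)}=\frac{1+\epsilon}{\epsilon}\sum_kd(k)^2(1+\epsilon)^k\le\frac{18T}{n}.
$$

Since $n_0T/n\to0$, both product laws have $\chi^2$ divergence $o(1)$ from $\pi_0^{\otimes n_0}$. The two mixed graph laws are thus at total variation distance $o(1)$.

*The targets are separated.* Consider

$$
\theta=\mathbb E_{Q^\circ}(-1)^{X_1+X_2}=\mathbb E_\Pi e^{-2(\Lambda_1+\Lambda_2)}
=\frac{\mu_o^2e^{-4\mu_o}+n^{-1}\sum_b\gamma_b^2e^{-4\gamma_b}}{\mu_o^2+n^{-1}\sum_b\gamma_b^2},
$$

where $\mu_o=1-n^{-1}\sum_b\gamma_b$. Each of the three normalized sums has mean $o(1)$ and standard deviation $O(n^{-1/2}T^2)$.

The means of $\gamma$ and $\gamma^2$ differ between the priors by $O(1/n)$. This is because $\Phi(0)$, $\Phi'(0)$ and $\Phi''(0)$ all contain the factor $e^{-T^2}$. The means of $\gamma^2e^{-4\gamma}$ differ by

$$
\{2+o(1)\}\,\Phi''(4)\asymp Tn^{-1/4}.
$$

So under the two priors, $\theta$ concentrates at two values that are of order $n^{-1/4}T^{-\alpha-1}$ apart.

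Under $Q^\circ$, the mass outside $[0,20T^2]^2$ is $O(1/n)$. Summing mixed differences of $\tilde F$ with alternating signs over this square estimates $\theta$ with error $O(T^4\|\tilde F-F^\circ\|_\infty+1/n)$.

Suppose that $\|\tilde F-F^\circ\|_\infty<n^{-1/4}T^{-\alpha-6}$ with probability above $3/4$ throughout the class. For large $n$, the resulting estimate of $\theta$ would distinguish the priors with error probabilities summing to at most $1/2+o(1)$. This contradicts their indistinguishability. ∎
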